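# Beating the Adaptive Bandit in Terms of Its Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for bandit linear optimization over an arbitrary convex body in $\mathbb R^n$. Against an adaptive adversary, its regret is $\tilde O(n\sqrt V+\min\{n^3,n\sqrt T\})$ with high probability. Here $V\le T$ is the sum of the *squared* distances between consecutive loss functions, and the algorithm does not need to know it. The adversary may also falsify the feedback after seeing the current play, by a known total amount $C$, at an additional cost of $\tilde O(nC)$. The terms $n\sqrt V$ and $nC$ are both optimal up to logarithms. The method replaces the linear upper bounds on variances of Abernethy and Rakhlin by linear upper bounds on a Gaussian perturbation. On every convex body, a perceptron finds either such a bound or a good sampling distribution.

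## 1 Introduction

In bandit linear optimization, a player repeatedly picks a point of a convex set and sees only the loss of that point. Abernethy and Rakhlin [1, Theorem 4.1] proved that $\tilde O(\sqrt T)$ regret holds with high probability, provided that the variance of the loss estimates has a suitable linear upper bound. They constructed such bounds for the simplex and the Euclidean ball.

Their guarantee charges the player for every round, however little the losses move, and it assumes honest feedback. We remove both restrictions, for all convex bodies at once. Let $\|\cdot\|_\infty$ be the supremum norm on the decision set, and for losses $f_t$ with values in $[0,1]$ put

$$V=\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty^2,\qquad P=\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty .$$

Then $V\le P\le T$, and either gap can be polynomial in $T$.

Earlier results differ in (a) whether they hold with high probability, (b) whether they scale with $T$, $P$ or $V$, (c) the power of $n$, (d) efficiency, and (e) tolerance of false feedback. The closest ones are the following.

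- Lee et al. [13] gave the first efficient high-probability $\tilde O(\sqrt T)$ algorithm for general bodies, together with data-dependent refinements. Its dimension factor is $n^{7/2}$.
- Zimmert and Lattimore [23] obtained $O(n\sqrt{T\log T})$ without an efficient implementation, and $\tilde O(n^2\sqrt T)$ with one. Bakhtiari et al. [4] obtained $\tilde O(n^{3/2}\sqrt T)$ efficiently, even for convex losses. Mayo [15] obtained $\tilde O(\sqrt{nT})$ on the ball. These bounds hold with high probability.
- Bubeck et al. [6] bounded the pseudo-regret on general bodies by $\tilde O(n^2\sqrt{\mathbb EP})$.
- Bounds in terms of squared increments were proved by Zhang [21] for multiarmed bandits and by Yu et al. [20] for boxes. Both hold in expectation against oblivious adversaries.
- With feedback falsified by a total of $C$, Liu et al. [14] obtained $\tilde O(n^{3/2}\sqrt T+nC)$. Di and Gu [8] obtained $\tilde O(\sqrt{nT\log k}+nC)$ for $k$ actions. Discretizing a convex body makes $k$ exponential in $n$.
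- We obtain $\tilde O(n\sqrt V+nC+\min\{n^3,n\sqrt T\})$ with high probability, against adaptive adversaries, in polynomial time, on every convex body.

Several ingredients are borrowed. Gaussian smoothing of the leader is studied in [2], and a shrinking perturbation appears in the random playout of [17]. Wei [19] uses an adaptive Gaussian perturbation for linear bandits; his covariance grows by the square of each estimate, whereas ours shrinks by it. Using one potential for both a regret bound and a martingale bound is the Burkholder method [9]. Judging a design by a Gaussian supremum is done in [11]. Subtracting the previous observation appears in [6, 22]. Cancelling the resulting squared differences by shifting the next play is an idea of [6], refined in [21], although our shift is different.

Section 2 develops the full-information algorithm, and Section 3 describes the feedback. Section 4 states the main result, Theorem 4.1. Section 5 verifies its conditions for every convex body and gives consequences and lower bounds. The regret bound is proved in Section 6.

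## 2 Full-Information Algorithms

Let $\mathcal K\subset\mathbb R^n$ be a convex body, given by oracles for membership and linear optimization. We count oracle calls and real-arithmetic operations, including Gaussian sampling and matrix factorizations. We use coordinates in which $\mathcal K$ contains the unit ball and lies in the concentric ball of radius $2n^2$. The problem is affinely invariant, and the ellipsoid method provides such coordinates [10, Section 4.6].

Fix a confidence level $\delta\in(0,1)$ and set

$$M=2nT,\qquad \xi=M^{-40},\qquad L=\log\frac1{\xi\delta},\qquad \mathcal K'=(1-1/T)\mathcal K .$$

We assume $T\ge\max\{n,L\}$, since otherwise the trivial regret bound $T$ implies our result. In particular, $M\ge400$.

An affine function $h$ is identified with the vector $(h(0),\nabla h)\in\mathbb R^{n+1}$. **Inequalities between functions, such as $|h|\le g$, are meant pointwise on $\mathcal K$.** The ball of radius $1/T$ around any $x\in\mathcal K'$ lies in $\mathcal K$. Hence, for affine $h$, affine $g\ge0$ and $x\in\mathcal K'$,

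$$\|h\|_2\le\|h\|_\infty\le M^2\|h\|_2,\qquad \|\nabla g\|_2\le Tg(x),\qquad \|g\|_\infty\le M^2g(x).\tag{1}$$

### 2.1 The Algorithm

Let $Z_W\sim\mathcal N(0,W)$ be a random affine function, and let $G$ denote a standard Gaussian vector. For an affine $\rho$ and $W\succ0$, define

$$\Phi(\rho,W)=\mathbb E\max_{\mathcal K'}(\rho+Z_W),\qquad \Psi(\rho,W)=\mathbb E\max_{\mathcal K'}(\rho+Z_W)_+,\qquad x(\rho,W)=\mathbb E\,\operatorname*{argmax}_{\mathcal K'}(\rho+Z_W).$$

Our black box is the mean perturbed leader $x(\rho,W)$, where $\rho$ holds the cumulative gains. Both potentials are convex and smooth in $\rho$, and both are at least $\max_{\mathcal K'}\rho$. The derivative of $\Phi$ in direction $h$ is $h(x(\rho,W))$.

We use two local norms. For affine functions, $\|h\|_W^*=\sqrt{h^\top W^{-1}h}$. For displacements at $x\in\mathcal K'$,

$$\|v\|_x=\inf\{r>0:\ x\pm v/r\in\mathcal K\}=\sup_{g\ge0,\ g\ne0}\frac{|\nabla g^\top v|}{g(x)} .\tag{2}$$

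The two expressions agree by separation.

### 2.2 A Regret Inequality with Respect to Local Norms

The second-order cost of a small step can be paid for by removing some variance from the perturbation.

**Lemma 2.1.** *Let $F\in\{\Phi,\Psi\}$ and $\|h\|_W^*\le1/(10\sqrt L)$. Then*

$$F(\rho+h,\,W-2hh^\top)\le F(\rho,W)+\nabla_\rho F(\rho,W)^\top h+M^2\|h\|_2\,e^{-L}.$$

*Proof.* Put $v_0=100L$, so that $W_0=W-v_0hh^\top\succeq0$. The function $\phi(s)=F(\rho+sh,W_0)$ is convex and $M^2\|h\|_2$-Lipschitz. Thus $\phi''$ is a nonnegative measure of mass at most $2M^2\|h\|_2$.

Let $p_v$ be the $\mathcal N(0,v)$ density, and set

$$\psi(a,v)=\int\phi(s)\,p_v(s-a)\,ds=F(\rho+ah,\,W_0+vhh^\top).$$

Then $\psi_{aa}=2\psi_v=\int p_v(s-a)\,\phi''(ds)$. Taylor's formula gives

$$\psi(1,v_0-2)-\psi(0,v_0)-\psi_a(0,v_0)=\int\kappa(s)\,\phi''(ds),$$

where

$$\kappa(s)=\int_0^1(1-a)\,p_{v_0}(s-a)\,da-\frac12\int_{v_0-2}^{v_0}p_v(s-1)\,dv .$$

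Suppose $|s-1|\le v_0/5$. Throughout the two ranges of integration,

$$p_{v_0}(s-a)\le e^{1/5}p_{v_0}(s-1),\qquad p_v(s-1)\ge e^{-1/20}p_{v_0}(s-1),$$

so $\kappa(s)\le0$. Otherwise $|s-a|\ge0.19v_0$ for all $a\in[0,1]$, so $\kappa(s)\le e^{-L}/2$. Integrating against $\phi''$ proves the claim. $\square$

### 2.3 Stability of the Leader

**Lemma 2.2.** *Let $\|h\|_W^*\le1/(10\sqrt L)$ and $W'\in\{W,\,W-2hh^\top\}$. Let $x,x'\in\mathcal K'$ be within Euclidean distance $\xi$ of $x(\rho,W)$ and $x(\rho+h,W')$, respectively. Then $|g(x')-g(x)|\le g(x)/2$ for every affine $g\ge0$. Consequently,*

$$\|x'-x\|_x\le\tfrac12\qquad\text{and}\qquad\|v\|_{x'}\le2\|v\|_x\quad\text{for all }v.$$

*Proof.* Keep $v_0$ and $W_0$ as above, and let

$$\chi(s)=\mathbb E\,g\Big(\operatorname*{argmax}_{\mathcal K'}(\rho+sh+Z_{W_0})\Big)\in[0,\|g\|_\infty],$$

with any measurable tie-breaking rule. The values of $g$ at the two exact leaders are the means of $\chi$ under $\mathcal N(0,v_0)$ and $\mathcal N(1,v)$, where $v\in\{v_0,v_0-2\}$. The logarithm of the density ratio is

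$$\frac12\log\frac{v_0}v-\frac{s^2(v_0-v)}{2vv_0}+\frac{2s-1}{2v}.$$

On $|s|\le v_0/5$ its absolute value is at most $0.26$. Each law puts mass at most $e^{-L}$ outside this interval. By (1), the two means differ by at most $(1/3+M^2e^{-L})\,g(x(\rho,W))$.

Passing to $x$ and $x'$ changes the values by factors within $1\pm T\xi$, which proves the first claim. The others follow from (2). $\square$

## 3 Bandit Feedback

Round $t=1,\dots,T$ proceeds as follows.

- The adversary, knowing the past, chooses an affine $f_t:\mathcal K\to[0,1]$.
- The player draws $y_t\in\mathcal K$ with fresh randomness and incurs $f_t(y_t)$.
- The adversary sees $y_t$ and reports a possibly random $c_t=f_t(y_t)+\zeta_t\in[0,1]$.

The regret is measured in the true losses:

$$R_T(u)=\sum_{t=1}^T\big(f_t(y_t)-f_t(u)\big).$$

Let $\bar\zeta_t$ be the conditional mean of $\zeta_t$ given everything that precedes the report. We assume $\sum_t|\bar\zeta_t|\le C$ almost surely, for a known $C\le T$. Zero-mean noise therefore uses none of this budget. We also write $N=\sum_t\zeta_t^2$. The quantities $V$ and $N$ are random and unknown to the player.

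The setting of [1] is the case $C=N=0$, after mapping losses from $[-1,1]$ to $[0,1]$.

Two difficulties shape the algorithm. First, a bound on the estimation variance at *every* comparator is a bound on a convex quadratic, and maximizing a convex quadratic over $\mathcal K$ is hard in general. We bound a Gaussian affine function instead, because each sample of it can be checked by one linear optimization.

Second, an adaptive adversary can react to the previous play. The algorithms of [6, 21] shift weight toward that play, so raising its loss by $\Delta$ costs the player an amount linear in $\Delta$. Our shift is proportional to the last observed *difference*, which allows this cost to be bounded by squares.

## 4 High Probability Bounds

The player maintains affine functions $\rho_t$ and $B_t$, a covariance $W_t$, and a scale $\sigma_t$. Initially,

$$\rho_1=0,\qquad B_1=1,\qquad W_1=M^{-8}I,\qquad \sigma_1=20\sqrt{nL}+2(C+L),\qquad c_0=0 .$$

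The parameters are $\epsilon=1/(360L)$ and $\Gamma=5\cdot10^4\,nL^{3/2}$.

A *frame* at $(x,W)$ is a linear map $U$ from $\mathbb R^n$ onto the affine functions vanishing at $x$, such that $\|Us\|_W^*=\|s\|_2$. The columns of $W^{-1/2}U$ are orthonormal, so $UU^\top\preceq W$.

**Template.** In round $t$:

1. A *sampling scheme* returns a center $x_t\in\mathcal K'$, a frame $U_t$ at $(x_t,W_t)$, and one of two objects:
   - a *design*, which is a finitely supported law for a vector $z$ and an affine function $k$; or
   - a *certificate*, which is an $n\times n$ matrix $H$ and an affine function $g$.
2. Put $\lambda_t=\min\{1/(34n),\,\Gamma/\sigma_t\}$ and
 $$w_t=-\lambda_t\,d_{t-1}\,(y_{t-1}-y_{t-2}).$$
 Use $w_t=0$ instead if $t\le2$, or if one of the points $x_t\pm2w_t$ lies outside $\mathcal K$.
3. With a design, draw $(z_t,k_t)$ from it. With a certificate, put $z_t=0$. Play
 $$y_t=x_t+z_t/2+w_t,$$
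 and set $d_t=c_t-c_{t-1}$ and $\sigma_{t+1}^2=\sigma_t^2+d_t^2$.
4. With a design (a *sampling round*), put $\tilde f_t=2d_tk_t$ and
 $$\rho_{t+1}=\rho_t-\tilde f_t,\qquad B_{t+1}=B_t,\qquad W_{t+1}=W_t-2\tilde f_t\tilde f_t^\top .$$
 With a certificate (a *widening round*), put $b_t=4\sqrt L\,\epsilon g$ and
 $$\rho_{t+1}=\rho_t+2b_t,\qquad B_{t+1}=B_t+b_t,\qquad W_{t+1}=W_t+U_t(2\epsilon H+\epsilon^2H^2)U_t^\top .$$

The scheme *succeeds* in round $t$ if (A) holds and, in addition, its design satisfies (B)–(D) or its certificate satisfies (E)–(F).

**(A)** $\|x_t-x(\rho_t,W_t)\|_2\le\xi$.

**(B)** $\mathbb Ez=0$, and always $x_t+z\in\mathcal K$ and $\|z\|_{x_t}\le2n+2$.

**(C)** Always $k(x_t)=0$, and $\mathbb E[h(x_t+z)\,k]=h-h(x_t)$ for every affine $h$.

**(D)** Always $\|k\|_{W_t}^*\le\sqrt n/\sigma_t$ and $|k|\le B_t/(3\sigma_t)$.

**(E)** $H\succeq0$, $\operatorname{tr}H=1$, and $\Pr(|U_tHG|\le g)\ge1/2$.

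**(F)** $g(x_t)\le180\sigma_t$ and $\|g-g(x_t)\|_{W_t}^*\le3$.

The play is feasible, being the midpoint of $x_t+z_t$ and $x_t+2w_t$. We require success only from *regular* states, meaning those with

$$\Pr(|Z_{W_t}|\le B_t)\ge1-Me^{-L}\qquad\text{and}\qquad\|B_t\|_\infty\le M^5 .\tag{3}$$

By (1), a regular state has $\Pr(\|Z_{W_t}\|_2\le M^5)\ge1/2$, and hence $W_t\preceq4M^{10}I$. We also always have $\sigma_t\le25T\le13M$.

**Theorem 4.1.** *Suppose that, from every regular state, the scheme succeeds with conditional probability at least $1-\delta/(2T)$. Then against every adaptive adversary, with probability at least $1-\delta$,*

$$\max_{u\in\mathcal K}R_T(u)=O\Big(nL^2\sqrt{V+N}+nL^{3/2}C+\min\{n^3L^3,\ nL^2\sqrt T\}\Big).$$

*The implied constant is absolute, and $L=O(\log(2nT/\delta))$. Moreover, every convex body has such a scheme, using $\operatorname{poly}(n,T)$ operations and oracle calls per round.*

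**Remark 4.1.** The bound involves the realized values of $V$ and $N$, and it holds for all comparators simultaneously. No discretization of $\mathcal K$ is needed. The proof evaluates $f_t-f_{t-1}$ only at the two latest plays, so $V$ may be replaced by the variation at those points.

**Remark 4.2.** We do not claim that the additive $n^3$ or the logarithms are optimal, and the polynomial running time is far from practical. The player uses interior points, so the theorem does not cover a player confined to vertices. When $V$ is close to $T$, special sets such as the simplex and the ball admit better bounds [1, 15].

### 4.1 A Proof Sketch

The matrix $W_t$ is a store of variance. A sampling round spends $2\tilde f_t\tilde f_t^\top$ of it. By Lemma 2.1, this pays both for the regret of the black box, through $\Phi$, and for the estimation error at all comparators, through $\Psi$.

A widening round refills the store, and the linear function $b_t$ covers the added perturbation. A second copy of $b_t$ covers the false feedback. Each refill costs $\tilde O(\sigma_t)$, and tracking $\log\det W_t$ shows that there are only $\tilde O(n)$ refills.

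Apart from the shifts $w_t$, the regret is therefore at most about $\Gamma\sigma_{T+1}$. The shift $w_t$ earns $\lambda_td_{t-1}^2$, up to an error caused by the movement of the losses. These earnings cancel $\Gamma\sigma_{T+1}$, and the errors add up to $\tilde O(\Gamma\sqrt{V+N})$.

## 5 Applications

### 5.1 Example 1: A scheme for every convex body

We prove the last assertion of Theorem 4.1. Fix a regular state and drop the index $t$. If a check within this construction visibly fails, the player plays the origin from then on.

**The center.** Let $x$ be the average of $\lceil8n^5L/\xi^2\rceil$ independent maximizers of $\rho+Z_W$ over $\mathcal K'$. By Hoeffding's inequality in each coordinate, (A) fails with probability at most $2ne^{-L}$.

Choose any frame $U$ at $(x,W)$, and define the invertible matrix $Q$ by

$$(Us)(x+z)=s^\top Qz .$$

Its operator norm is at most $2M^5$.

**The perceptron.** Put $\tau=36\sigma$. Maintain an $n\times n$ matrix $D$ and a vector $v\in\mathbb R^n$, both initially zero. With $\|\cdot\|_1$ the trace norm, call $(z,s)$ a *violation* if

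$$x+z\in\mathcal K,\qquad\|s\|_2\le4\sqrt n,\qquad (Ds)^\top Qz\ge\tau\|D\|_1+v^\top Qz .$$

If $D=0$, use the violation $(0,0)$. Otherwise draw $\lceil16L\rceil$ standard Gaussian vectors $s$. For each of them, one linear optimization decides whether it belongs to a violation.

If no violation is found, stop. If one is found, record it and update

$$D\leftarrow D+\tau I-Qzs^\top,\qquad v\leftarrow v+Qz .$$

Stop also after $p=M^{26}$ updates.

We exclude two unlikely events.

- The procedure stops early although a Gaussian $s$ belongs to a violation with probability at least $1/16$. This has probability at most $pe^{-L}$.
- Some drawn vector fails to satisfy $|Us|\le B$. At most $M^{28}$ vectors are drawn. By (3) and Lemma A.1(i), this has probability at most $M^{29}e^{-L}$.

Including the failure of (A), the excluded probability is at most $M^{30}e^{-L}\le\delta/(2T)$.

**An early stop gives a certificate.** Let $g_0=\tau\|D\|_1+Uv$. Since $\Pr(\|G\|_2>4\sqrt n)\le1/16$, we have $\Pr(UDG\le g_0)\ge7/8$. By symmetry,

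$$\Pr(|UDG|\le g_0)\ge3/4 .$$

In particular, $g_0\ge0$. Put

$$H_0=(DD^\top)^{1/2},\qquad H_1=\frac{vv^\top}{\|v\|_2},\qquad\theta=\|D\|_1+\|v\|_2>0,$$

with $H_1=0$ if $v=0$, and return

$$H=\frac{H_0+H_1}\theta,\qquad g=\frac{3g_0+2g_0(x)}\theta .$$

**(E)** Clearly $H\succeq0$ and $\operatorname{tr}H=1$. The vector $H_0G$ has the law of $DG$, so $|UH_0G|\le g_0$ with probability at least $3/4$. The function $UH_1G$ is a standard normal multiple of $Uv=g_0-g_0(x)$. Thus $|UH_1G|\le2(g_0+g_0(x))$ with probability at least $3/4$. On the intersection of these events, $|UHG|\le g$.

**(F)** We have $g(x)=5\tau\|D\|_1/\theta\le180\sigma$ and $\|g-g(x)\|_W^*=3\|v\|_2/\theta\le3$.

**A full run gives a design.** We use Novikoff's argument [16]. Since $\operatorname{tr}D\le\|D\|_1$, every violation satisfies

$$\langle D,\ \tau I-Qzs^\top\rangle+v^\top Qz\le0 .$$

Each update of $(D,v)$ has Euclidean length at most $M^9$, because $\|z\|_2\le M^2$ and $\|s\|_2\le M$. The final pair therefore satisfies $\|D\|_F^2+\|v\|_2^2\le pM^{18}$.

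Let $\bar z$ and $J$ be the averages of $z$ and $zs^\top$ over the recorded violations. Dividing by $p$ gives

$$QJ=\tau(I+E),\qquad\|E\|\le M^{-4},\qquad\|Q\bar z\|_2\le M^{-4}.$$

Since $Q^{-1}=J(QJ)^{-1}$ has norm at most $M^3$, we get $\|\bar z\|_2\le1/T$. Hence $x-\bar z\in\mathcal K$.

Consider the law that picks a uniform recorded violation with probability $1/2$, and the pair $(-\bar z,0)$ otherwise. It has $\mathbb Ez=0$ and $\mathbb Ezs^\top=J/2$. The laws on these atoms with $\mathbb Ez=0$ form a polytope whose vertices have at most $n+1$ atoms. Carathéodory's procedure writes our law as a mixture of such vertices in polynomial time.

In a component with atoms $(z_i,s_i)$ and weights $q_1,\dots,q_r$, where $r\le n+1$, keep $s_i$ and replace $q_i,z_i$ by

$$q_i'=\frac12\Big(q_i+\frac1r\Big),\qquad z_i'=\frac{q_i}{2q_i'}\,z_i .$$

Let $(z,s)$ follow the modified mixture. Since $q_i'z_i'=q_iz_i/2$, it has $\mathbb Ez=0$ and $\mathbb Ezs^\top=J/4$. Define

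$$k=\frac4\tau\,U(I+E)^{-\top}(s-\mathbb Es).$$

**(B)** Each $z_i'$ lies between $0$ and $z_i$, so $x+z_i'\in\mathcal K$. Also $-q_i'z_i'=\sum_{j\ne i}q_j'z_j'\in\mathcal K-x$. Therefore $\|z_i'\|_x\le1/q_i'\le2n+2$.

**(C)** The function $k$ is in the range of $U$, so $k(x)=0$. Write $h=h(x)+Ua$. Then

$$\mathbb E[h(x+z)(s-\mathbb Es)]=\mathbb E[sz^\top]Q^\top a=\frac\tau4(I+E)^\top a,$$

and so $\mathbb E[h(x+z)k]=Ua$.

**(D)** We have $\|s-\mathbb Es\|_2\le8\sqrt n$ and

$$k=\frac{U(s-\mathbb Es+s')}{9\sigma},\qquad\|s'\|_2\le2\|E\|\cdot8\sqrt n\le\tfrac12 .$$

This gives $\|k\|_W^*\le\sqrt n/\sigma$. The symmetric convex set $\{a:|Ua|\le B\}$ contains $s$ and $\mathbb Es$. Its Gaussian measure is at least $1/2$, so it contains $s'$ by Lemma A.1(ii). Thus $|k|\le B/(3\sigma)$.

Since $L\le T$, the construction takes $\operatorname{poly}(n,T)$ steps. $\square$

### 5.2 Example 2: Slow, noisy and false feedback

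Theorem 4.1 now holds unconditionally on every convex body. We record three cases.

- **Slowly moving losses.** With honest feedback, the regret is $\tilde O(n\sqrt V+n^3)$. Since $V\le P$, this improves the leading term of [6] by a factor of $n$, and it holds with high probability. On the Euclidean ball, a unit loss vector that turns by the angle $T^{-1/2}$ per round has $V=O(1)$ and $P\asymp\sqrt T$. Our regret is then polylogarithmic in $T$, even if the turns are chosen adaptively.
- **Arbitrary losses and false feedback.** Since $V,N\le T$, the regret is always $\tilde O(n\sqrt T+nC)$. This attains in polynomial time the rate that [8] gives on an exponentially large discretization.
- **A fixed loss observed with noise.** Here $V=0$, and the regret is $\tilde O(n\sqrt N+nC+n^3)$. The noise level may depend on the play and need not be known.

### 5.3 Example 3: Lower bounds on the cube and the simplex

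The following arguments are standard; see [7, 18] for the first and [5] for the second. We include them to cover bounded losses and interior plays.

**Proposition 5.1.** *Fix any player.*

*(i) Let $T\ge n^2$ and $0<v\le T$. On the cube, there is a fixed loss sequence with $V\le v$ and honest feedback for which the regret is at least $n\sqrt v/100$ with probability at least $1/10$.*

*(ii) Let $n\ge7$ and $1\le C\le T/n$. On the $n$-dimensional simplex, there is an adversary with $V\le1$ and $N\le C$ for which the regret is at least $nC/16$ with probability at least $3/4$.*

*Proof.* (i) Let $\alpha=\sqrt{v/T}$ and $\beta=1/(20\sqrt T)$. On $[-1,1]^n$, take

$$f_t(u)=\tfrac12+\alpha(\omega_t+\beta\,\theta^\top u).$$

Here $\theta$ is uniform on $\{\pm1\}^n$, and the $\omega_t$ are independent with density $4\cos^2(2\pi\omega)$ on $[-1/4,1/4]$. The losses lie in $[0,1]$, and $V\le v$.

The derivative of the square root of this density has squared $L^2$ norm $4\pi^2$. Two translates at distance $a$ therefore have Hellinger affinity at least $1-2\pi^2a^2$. Flipping $\theta_i$ shifts each normalized observation by at most $2\beta$. The two laws of the transcript thus have affinity at least $1-8\pi^2\beta^2T\ge0.8$, and total variation distance at most $0.6$.

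It follows that $\mathbb E[1+\theta_iy_t[i]]\ge0.4$. The regret equals $\alpha\beta\sum_{t,i}(1+\theta_iy_t[i])$, so its mean is at least $n\sqrt v/50$. It never exceeds $n\sqrt v/10$. This gives the stated probability on average, and hence for some fixed sequence.

(ii) Let $T_0=\lfloor(n+1)C/4\rfloor$, and run the player on reports that all equal $1$. By averaging and Markov's inequality, some barycentric coordinate $i$ satisfies

$$\sum_{t\le T_0}y_t[i]\le\frac{4T_0}{n+1}\le C$$

with probability at least $3/4$. Let $f_t(y)=1-y[i]$ for $t\le T_0$, and $f_t=1$ afterwards. The adversary reports $1$ while its budget allows, and is honest from then on. On the event above, the regret is at least $T_0/2\ge nC/16$. $\square$

## 6 Proofs

Let $\mathbb E_t$ condition on everything that precedes the draw of $(z_t,k_t)$, including $f_t$ and the output of the scheme. We stop all processes at the first failure of the scheme. Statements about the whole game refer to the event $\mathcal E$ that it never fails.

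Write $S$ for the set of sampling rounds, $m$ for the number of widening rounds, and $\sigma=\sigma_{T+1}$. Since $|d_t|\le1\le\sigma_t$,

$$\sum_{t=1}^T\frac{d_t^2}{\sigma_t^2}\le2\sum_{t=1}^T\frac{d_t^2}{\sigma_{t+1}^2}\le2\log(1+T)\le L.\tag{4}$$

In a sampling round, (D) gives

$$\|\tilde f_t\|_{W_t}^*\le\frac{2\sqrt n\,|d_t|}{\sigma_t}\le\frac1{10\sqrt L}.\tag{5}$$

In particular, $W_{t+1}\succ0$. In a widening round, (E) and (F) give

$$b_t\ge0,\qquad b_t(x_t)\le\frac{2\sigma_t}{\sqrt L},\qquad\|3(b_t-b_t(x_t))\|_{W_t}^*\le\frac1{10\sqrt L}.\tag{6}$$

In such a round we couple the old and new perturbations. Write $Z_{W_t}=U_tG+Z'$, where $Z'\sim\mathcal N(0,W_t-U_tU_t^\top)$ is independent of $G$. With $Y_t=\epsilon U_tHG$, the sum $Z_{W_t}+Y_t$ has the law of $Z_{W_{t+1}}$. By (E) and Lemma A.2,

$$\Pr(|Y_t|\le b_t)\ge1-e^{-L},\qquad\mathbb E\max_{\mathcal K}(Y_t-b_t)_+\le e^{-L}\|b_t\|_\infty .\tag{7}$$

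Finally, (1) and Markov's inequality show that $|Z_{W_1}|\le1/(4\sqrt L)$ with probability at least $1/2$. Lemma A.2 then gives

$$\Pr(|Z_{W_1}|\le1)\ge1-e^{-L},\qquad\Psi(-1,W_1)\le e^{-L},\qquad\Phi(0,W_1)\le1+e^{-L}.\tag{8}$$

We first control the state and count the refills.

**Lemma 6.1.** *The state remains regular until the scheme fails, and $\Pr(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, we have $m\le4680\,nL^2$.*

*Proof.* We show by induction that $\Pr(|Z_{W_t}|\le B_t)\ge1-te^{-L}$. The base case is (8). A sampling round decreases $W_t$, so Lemma A.1(i) applies. A widening round is covered by the coupling and (7).

By (1) and (6), $\|B_t\|_\infty\le1+26TM^3\le M^5$. This proves regularity, and a union bound gives $\Pr(\mathcal E)\ge1-\delta/2$.

A widening round multiplies $\det W_t$ by

$$\det(I+\epsilon H)^2\ge(1+\epsilon)^2\ge e^\epsilon .$$

By (5), a sampling round multiplies it by

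$$1-2(\|\tilde f_t\|_{W_t}^*)^2\ge\exp(-12nd_t^2/\sigma_t^2).$$

Using (4) and $W_{T+1}\preceq4M^{10}I$, we obtain

$$\epsilon m\le(n+1)\log(4M^{18})+12nL\le13nL.\qquad\square$$

Regularity and (5) imply $\|\tilde f_t\|_2\le M^5$. The error terms in Lemma 2.1 and in (7) are therefore at most $M^7e^{-L}$.

The next lemma is the guarantee for the black box.

**Lemma 6.2.** *On $\mathcal E$, we have $\max_{\mathcal K'}\rho_{T+1}\le2+9m\sigma/\sqrt L$.*

*Proof.* Let $\Phi_t=\Phi(\rho_t,W_t)$. In a sampling round, apply Lemma 2.1 with $h=-\tilde f_t$. Since $\tilde f_t(x_t)=0$, condition (A) gives

$$\Phi_{t+1}-\Phi_t\le-\tilde f_t(x(\rho_t,W_t))+M^7e^{-L}\le M^5\xi+M^7e^{-L}.$$

In a widening round, the coupling and (7) give

$$\Phi_{t+1}\le\Phi(\rho_t+3b_t,W_t)+M^7e^{-L}.$$

Adding a constant to $\rho$ does not move the leader. Hence convexity, Lemma 2.2 and (6) yield

$$\Phi(\rho_t+3b_t,W_t)-\Phi_t\le3b_t\big(x(\rho_t+3b_t,W_t)\big)\le\frac92\,b_t(x_t)\le\frac{9\sigma}{\sqrt L}.$$

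Sum over $t$, and use (8) and $\max_{\mathcal K'}\rho_{T+1}\le\Phi_{T+1}$. $\square$

The same variance also pays for the estimation error.

**Lemma 6.3.** *Except with probability $M^8e^{-L}$, on $\mathcal E$ we have*

$$\sum_{t\in S}(\tilde f_t-\mathbb E_t\tilde f_t)(u)\le B_{T+1}(u)+1\qquad\text{for all }u\in\mathcal K'.$$

*Proof.* Let

$$\mu_t=-B_t+\sum_{s\in S,\ s<t}(\tilde f_s-\mathbb E_s\tilde f_s),\qquad\Psi_t=\Psi(\mu_t,W_t).$$

In a sampling round, put $\bar h=\mathbb E_t\tilde f_t$. Apply Lemma 2.1 at the base point $\mu_t-\bar h$ with step $\tilde f_t$, and take expectations:

$$\begin{aligned}\mathbb E_t\Psi_{t+1}&\le\Psi(\mu_t-\bar h,W_t)+\nabla_\rho\Psi(\mu_t-\bar h,W_t)^\top\bar h+M^7e^{-L}\\&\le\Psi_t+M^7e^{-L}.\end{aligned}$$

The second inequality is convexity. In a widening round, $\mu_{t+1}=\mu_t-b_t$. The map $h\mapsto\max_{\mathcal K'}h_+$ is subadditive, so the coupling and (7) give $\Psi_{t+1}\le\Psi_t+M^7e^{-L}$.

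Success in round $t$ is determined before the draw, and $\Psi_t\ge0$. Starting from (8), we therefore obtain $\mathbb E[\Psi_{T+1}\mathbf 1_{\mathcal E}]\le M^8e^{-L}$. Markov's inequality and $\max_{\mathcal K'}\mu_{T+1}\le\Psi_{T+1}$ finish the proof. $\square$

We now return to the true losses.

**Lemma 6.4.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and*

$$\max_{u\in\mathcal K}R_T(u)\le\Gamma\sigma+2\sqrt{LN}+\sum_{t=1}^T\nabla f_t^\top w_t .$$

*Proof.* In a sampling round, the affine function

$$x_t+z\ \mapsto\ 2\big(f_t(x_t+z/2+w_t)-c_{t-1}\big)$$

is fixed before the draw and has the same gradient as $f_t$. By (C),

$$\mathbb E_t\tilde f_t=f_t-f_t(x_t)+2\,\mathbb E_t[\bar\zeta_tk_t].$$

By Lemma A.3(ii), $\sum_t\mathbb E_t|\bar\zeta_t|\le2(C+L)\le\sigma_1$ except with probability $e^{-L}$. The functions $B_t$ are nondecreasing in $t$, so (D) then gives

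$$\Big|2\sum_{t\in S}\mathbb E_t[\bar\zeta_tk_t]\Big|\le B_{T+1}.$$

Together with Lemmas 6.2 and 6.3, this shows that for every $u\in\mathcal K'$,

$$\sum_{t\in S}\big(f_t(x_t)-f_t(u)\big)\le-\sum_{t\in S}\tilde f_t(u)+2B_{T+1}(u)+1=\rho_{T+1}(u)+3\le5+\frac{9m\sigma}{\sqrt L}.$$

Including the widening rounds adds at most $m$. Passing from $\mathcal K'$ to $\mathcal K$ adds at most $1$.

It remains to replace $x_t$ by $y_t$. Put $a_t=f_t(y_t)-c_{t-1}=d_t-\zeta_t\in[-1,1]$. Since $\mathbb E_tz_t=0$,

$$f_t(y_t)-f_t(x_t)=\nabla f_t^\top w_t+(a_t-\mathbb E_ta_t).$$

By Lemma A.3(i), except with probability $Te^{-L}$,

$$\sum_t(a_t-\mathbb E_ta_t)\le2\sqrt L\,(\sigma+\sqrt N)+2L .$$

Since $\sigma\ge2L$, Lemma 6.1 gives

$$6+m+\frac{9m\sigma}{\sqrt L}+2\sqrt L\,\sigma+2L\le\Gamma\sigma .$$

The failure probabilities sum to at most $\delta/2+(M^8+T+1)e^{-L}\le\delta$. $\square$

The last lemma measures what the shifts earn. It holds on every path in $\mathcal E$, so the adversary's adaptivity plays no role in it.

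**Lemma 6.5.** *Let $\lambda=\min\{1/(34n),\,\Gamma/\sigma\}$. On $\mathcal E$,*

$$\sum_{t=1}^T\nabla f_t^\top w_t\le-\lambda\big(\sigma^2-\sigma_1^2-2m-2\big)_++\Gamma\sqrt L\,\big(3\sqrt V+2\sqrt N\big).$$

*Proof.* Let $\mathcal I$ be the set of rounds $t\ge3$ in which the proposed shift passes the feasibility test. In every round $s$ we have $\|w_s\|_{x_s}\le1/2$. Hence (B) gives $\|y_s-x_s\|_{x_s}\le n+3/2$.

Suppose that $t-1$ and $t-2$ are both sampling rounds. By (5) and Lemma 2.2,

$$\|y_{t-1}-y_{t-2}\|_{x_t}\le2\big(n+\tfrac32\big)+4\cdot\tfrac12+4\big(n+\tfrac32\big)\le17n .$$

Since $\lambda_t|d_{t-1}|\le1/(34n)$, it follows that $t\in\mathcal I$. At most $2m+2$ of the differences $d_1,\dots,d_T$ are therefore unused, and

$$\sum_{t\in\mathcal I}d_{t-1}^2\ge\big(\sigma^2-\sigma_1^2-2m-2\big)_+ .$$

For $t\in\mathcal I$ we have

$$\nabla f_t^\top w_t=-\lambda_td_{t-1}^2-\lambda_td_{t-1}e_t,$$

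where

$$e_t=(f_t-f_{t-1})(y_{t-1})-(f_t-f_{t-2})(y_{t-2})-\zeta_{t-1}+\zeta_{t-2}.$$

The triangle inequality gives $(\sum_te_t^2)^{1/2}\le3\sqrt V+2\sqrt N$. By (4), $\sum_t\lambda_t^2d_{t-1}^2\le\Gamma^2L$. The claim follows from the Cauchy–Schwarz inequality and $\lambda_t\ge\lambda$. $\square$

**Proof of Theorem 4.1.** By Lemmas 6.4 and 6.5, with probability at least $1-\delta$,

$$\max_{u\in\mathcal K}R_T(u)\le O\big(nL^2\sqrt{V+N}\big)+\Lambda,\qquad\Lambda=\Gamma\sigma-\lambda\big(\sigma^2-\sigma_1^2-2m-2\big)_+ .$$

If $\sigma\le34n\Gamma$, then $\Lambda\le34n\Gamma^2=O(n^3L^3)$. Otherwise $\lambda=\Gamma/\sigma$, and

$$\Lambda\le\frac\Gamma\sigma\big(\sigma_1^2+2m+2\big)\le\Gamma\sigma_1+\frac{2m+2}{34n}=O\big(nL^{3/2}C+n^3L^3\big).$$

In both cases, since $n,L\le T$, we also have

$$\Lambda\le\Gamma\big(\sigma_1+\sqrt T\big)=O\big(nL^{3/2}C+nL^2\sqrt T\big).$$

This proves the regret bound. The scheme was constructed in Section 5.1. $\square$

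## A Concentration Results

**Lemma A.1.** *Let $\mathcal D$ be a closed, convex, origin-symmetric set.*

*(i) (Anderson [3].) If $0\preceq W'\preceq W$, then $\Pr(Z_{W'}\in\mathcal D)\ge\Pr(Z_W\in\mathcal D)$.*

*(ii) If $\Pr(G\in\mathcal D)\ge1/2$, then $\mathcal D$ contains the centered Euclidean ball of radius $1/2$.*

*(iii) (Gaussian concentration [12].) If $\phi$ is $\ell$-Lipschitz and $\Pr(\phi(G)\le a)\ge1/2$, then $\Pr(\phi(G)>a+\ell r)\le e^{-r^2/2}$ for all $r\ge0$.*

Part (ii) holds because otherwise $\mathcal D$ would lie in a slab of half-width $1/2$, whose Gaussian measure is less than $1/2$.

**Lemma A.2.** *Let $Y$ be a centered Gaussian affine function, and let $g$ be affine with $\Pr(|Y|\le g)\ge1/2$. Put $b=4\sqrt L\,g$. Then*

$$\Pr(|Y|\le b)\ge1-e^{-L},\qquad\mathbb E\max_{\mathcal K}(Y-b)_+\le e^{-L}\|b\|_\infty .$$

*Proof.* Write $Y=AG$, and let $\phi$ be the gauge of $\{s:|As|\le g\}$. Then $|Y|\le\phi(G)\,g$. By Lemma A.1(ii), $\phi$ is $2$-Lipschitz, so

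$$\Pr(\phi(G)>1+2r)\le e^{-r^2/2}.$$

The first claim follows from $1+2\sqrt{2L}\le4\sqrt L$. Integrating the tail gives $\mathbb E(\phi(G)-4\sqrt L)_+\le2e^{-L}$, which proves the second. $\square$

**Lemma A.3.** *Let $a_1,\dots,a_T$ be an adapted sequence, and let $\mathbb E_t$ condition on the information that precedes $a_t$.*

*(i) If $|a_t|\le1$, then with probability at least $1-Te^{-L}$,*

$$\sum_t(a_t-\mathbb E_ta_t)\le2\Big(L\sum_ta_t^2\Big)^{1/2}+2L .$$

*(ii) If $0\le a_t\le1$, then with probability at least $1-e^{-L}$,*

$$\sum_t\mathbb E_ta_t\le2\sum_ta_t+2L .$$

*Proof.* (i) For $r\ge-1/2$ we have $e^{r-r^2}\le1+r$. Hence, for every integer $j\ge2$, the process

$$\exp\sum_{s\le t}\Big(\frac{a_s-\mathbb E_sa_s}j-\frac{a_s^2}{j^2}\Big)$$

is a supermartingale. By Markov's inequality and a union bound, with the stated probability,

$$\sum_t(a_t-\mathbb E_ta_t)\le\frac1j\sum_ta_t^2+jL\qquad\text{for all }j\in\{2,\dots,T+1\}.$$

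Take $j=\max\{2,\lceil(\sum_ta_t^2/L)^{1/2}\rceil\}$.

(ii) Since $e^{-r}\le1-r/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\mathbb E_sa_s/2-a_s)$ is a supermartingale. Apply Markov's inequality. $\square$
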